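# A short proof of the nonsmooth discrete time maximum principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the maximum principle for discrete time processes with state and endpoint constraints, in the form given by Vinter after Ioffe. The data are locally Lipschitz in the state, the endpoint set is closed, and the velocity sets satisfy a weakened directional convexity condition. The proof minimizes one auxiliary function and passes to the limit once. It uses no multiplier rule, variational principle, exact penalization, or nonsmooth sum or chain rule. Under additional compactness, convexity and regularity hypotheses we also recover Vinter's formula for the generalized gradient of the value function of an equality constrained problem.

## 1. Introduction

We consider the following optimal control problem, called $P$:

$$\text{Minimize } J:=h(x_0,x_N)+\sum_{i=0}^{N-1}l_i(x_i,u_i)$$

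subject to $(x_0,x_N)\in A$ and

$$x_{i+1}=f_i(x_i,u_i),\qquad u_i\in U_i,\qquad g_i(x_i)\le 0,\qquad i=0,\dots,N-1.$$

The states $x_i$ lie in $\mathbb R^n$, the sets $U_i\subset\mathbb R^m$ are arbitrary, $A\subset\mathbb R^{2n}$, and $g_i$ takes values in $\mathbb R^q$. Vector inequalities are read componentwise. A process $(\{x_i\},\{u_i\})$ is **admissible** if it meets the constraints, and **optimal** if in addition no admissible process has a smaller cost.

A maximum principle for such problems needs some convexity of the velocity sets $\{(l_i(x,u),f_i(x,u)):u\in U_i\}$. Halkin [4] assumed convexity and Holtzman [5] directional convexity. The work of Ioffe [6] allows Lipschitz data and a still weaker convexity condition. The resulting maximum principle is Theorem 4.1 of Vinter [15], and is our subject.

Vinter first obtains a multiplier rule under stronger hypotheses, using limits of proximal normals to the epigraph of a value function, exact penalization and generalized Jacobians. He applies it to problems in which finitely many controls are mixed, and then takes a second limit. As he notes, the first stage can be replaced by the multiplier rule for Lipschitz programs, whose proof in [1] uses Ekeland's principle and the calculus of generalized gradients. Shvartsman's simple proof of a nonsmooth discrete maximum principle [14] likewise takes a multiplier rule and a chain rule as given. Related results have been obtained by reduction to unconstrained problems [7] and, for smooth dynamics, by exact penalization [9].

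Here we work from the definitions. Optimality supplies unattainable values of the cost and constraints arbitrarily near the optimal ones. We approach such a value as closely as possible, moving the state, a point of the constraint set and a mixture of controls independently. The normalized residual is an approximate multiplier, and varying the three unknowns in turn gives the three necessary conditions. The errors do not depend on which controls are mixed, so one limit suffices. The analytic tools are compactness, the nearest point inequality for a convex set, and the gradient of the Euclidean norm.

The ingredients have precedents. Viewing an optimum as a boundary point of an attainable set is classical. Minimizing the norm of a residual, with a separate variable for the constraint set, is Mordukhovich's method of metric approximations [11], which he also applied to discrete systems. It is related to McShane's penalty proof [10]; see also [3]. Exhausting the controls by finite sets is done in [8], [15] and [2]. Our contribution is to combine these devices in a single step, with parameters ordered so that neither an intermediate multiplier rule nor nonsmooth calculus is needed.

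The proof of the maximum principle consists of the substitution in Section 4 and the argument in Section 6. Section 5, on sensitivity, is a supplement and is not used elsewhere.

## 2. Normals and generalized gradients

All norms are Euclidean. If $c$ is a nearest point of a set $C$ to a point $x$, the non-negative multiples of $x-c$ are **proximal normals** to $C$ at $c$. A **limiting normal** at $\bar x\in C$ is a limit of proximal normals at points $c_j\to\bar x$. The **normal cone** $N_C(\bar x)$ is the closed convex hull of the limiting normals.

For a real function $f$ which is Lipschitz near $\bar x$, the **generalized gradient** is

$$\partial f(\bar x):=\{\xi:\ \xi\cdot v\le f^\circ(\bar x;v)\text{ for all }v\},\qquad f^\circ(\bar x;v):=\limsup_{x\to\bar x,\ t\downarrow0}\frac{f(x+tv)-f(x)}{t}.$$

These are Clarke's notions, and they agree with those of [15]; see [1, §§2.4–2.5]. Three facts can be read off from the definitions.

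(i) $\partial(cf)=c\,\partial f$ for real $c$, and adding $p\cdot x$ to $f$ translates $\partial f$ by $p$. (For $c<0$, use $(-f)^\circ(\bar x;v)=f^\circ(\bar x;-v)$.)

(ii) If $f(x',x'')=f_1(x')+f_2(x'')$ and $(\xi',\xi'')\in\partial f$, then $\xi'\in\partial f_1$. (Take $v=(v',0)$.)

(iii) The limiting normals to $A\times\mathbb R^d$ have the form $(\zeta,0)$, with $\zeta$ a limiting normal to $A$.

## 3. A general multiplier rule

Let $C\subset\mathbb R^d$ be closed, let $\Omega$ be any set, and let $\Phi:\mathbb R^d\times\Omega\to\mathbb R^e$. Fix $(\bar x,\bar u)\in C\times\Omega$ with $\Phi(\bar x,\bar u)=0$. The hypotheses are:

**H1:** for each $u\in\Omega$, the map $\Phi(\cdot,u)$ is Lipschitz near $\bar x$.

**H2:** for each finite $V$ with $\bar u\in V\subset\Omega$ there is $\alpha>0$ such that, for all $x$ near $\bar x$,

$$(1-\alpha)\Phi(x,\bar u)+\alpha\operatorname{conv}\Phi(x,V)\subset\Phi(x,\Omega).\tag{3.1}$$

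Constants and neighbourhoods may depend on $u$ and $V$. The left side of (3.1) is a convex set scaled about one of its points, so $\alpha$ may always be decreased.

**THEOREM 3.1.** *Assume H1 and H2, and suppose that $0$ is not an interior point of $\Phi(C\times\Omega)$. Then there are a vector $\nu\ne0$ and a limiting normal $\zeta$ to $C$ at $\bar x$ such that*

$$-\zeta\in\partial_x(\nu\cdot\Phi)(\bar x,\bar u),\tag{3.2}$$

$$\nu\cdot\Phi(\bar x,u)\ge0\quad\text{for all }u\in\Omega.\tag{3.3}$$

The proof is in Section 6. The theorem contains the multiplier rule [15, Theorem 3.1], due to Ioffe [6], for the problem

$$\text{Minimize }F(x)\quad\text{subject to}\quad G(x,u)=0,\quad x\in C,\quad u\in\Omega.\tag{3.4}$$

Here $G$ takes values in $\mathbb R^K$. Put $L(x,u,\lambda,\mu):=\lambda F(x)+\mu\cdot G(x,u)$.

**COROLLARY 3.2.** *Let $(\bar x,\bar u)$ solve (3.4). Suppose that $C$ is closed, $F$ is Lipschitz near $\bar x$, and $G$ satisfies H1 and H2. Then there is $(\lambda,\mu)\neq0$ with $\lambda\ge0$ such that*

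$$0\in\partial_xL(\bar x,\bar u,\lambda,\mu)+N_C(\bar x),$$

$$L(\bar x,\bar u,\lambda,\mu)\le L(\bar x,u,\lambda,\mu)\quad\text{for all }u\in\Omega.\tag{3.5}$$

*Proof.* Take $\Phi=(F(x)-F(\bar x)+s,\ G(x,u))$, with control $(u,s)\in\Omega\times\mathbb R_+$ and reference control $(\bar u,0)$. It satisfies H1 and H2, and by optimality it omits the values $(-\delta,0)$, $\delta>0$. Write $\nu=(\lambda,\mu)$. Then (3.2) gives the inclusion. Condition (3.3) says that $\lambda s+\mu\cdot G(\bar x,u)\ge0$ for all $(u,s)$, which gives $\lambda\ge0$ and (3.5). ∎

## 4. The discrete time maximum principle

Let $(\{\bar x_i\},\{\bar u_i\})$ be an optimal process for $P$, with cost $\bar J$. The index $i$ runs over $0,\dots,N-1$. Write $\tilde f_i:=(l_i,f_i)$ and

$$H_i(x,u,\lambda,p,r):=-\lambda l_i(x,u)+p\cdot f_i(x,u)-r\cdot g_i(x).$$

We assume:

**D1:** $h$ is Lipschitz near $(\bar x_0,\bar x_N)$, while $g_i$ and each $\tilde f_i(\cdot,u)$, $u\in U_i$, are Lipschitz near $\bar x_i$.

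**D2:** $A$ is closed.

**D3:** for each $i$ and each finite $V$ with $\bar u_i\in V\subset U_i$ there is $\alpha>0$ such that, for all $x$ near $\bar x_i$,

$$\tilde f_i(x,\bar u_i)+\alpha\big[\operatorname{conv}\tilde f_i(x,V)-\tilde f_i(x,\bar u_i)\big]\subset\tilde f_i(x,U_i)+\mathbb R_+\times\{0\}.$$

As in H2, $\alpha$ may be decreased.

**THEOREM 4.1.** *Under D1–D3 there exist $\lambda\ge0$, $p_0,\dots,p_N\in\mathbb R^n$ and $r_0,\dots,r_{N-1}\in\mathbb R^q$, not all zero, such that for every $i$*

$$p_i\in\partial_xH_i(\bar x_i,\bar u_i,\lambda,p_{i+1},r_i),\tag{4.1}$$

$$H_i(\bar x_i,\bar u_i,\lambda,p_{i+1},r_i)=\max_{u\in U_i}H_i(\bar x_i,u,\lambda,p_{i+1},r_i),\tag{4.2}$$

$$(p_0,-p_N)\in\lambda\,\partial h(\bar x_0,\bar x_N)+N_A(\bar x_0,\bar x_N),\tag{4.3}$$

$$r_i\ge0,\qquad r_i\cdot g_i(\bar x_i)=0.\tag{4.4}$$

*The element of $N_A$ in (4.3) can be taken to be a limiting normal.*

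Two details differ from the printed statement in [15]. First, the convexity hypothesis there has $\tilde f_i(x,V)$ in place of both the subtracted term and $\tilde f_i(x,U_i)$. That condition implies D3, so it is covered. Second, the maximum condition is printed there with $p_i$. This is a misprint for $p_{i+1}$, the index obtained in its proof.

*Proof.* We introduce a copy $a$ of $x_0$, so that no state variable occurs both in $h$ and in a Hamiltonian. Take as state and control

$$z=(a,x_N,x_0,\dots,x_{N-1})\in C:=A\times\mathbb R^{nN},$$

$$\omega=(\{u_i\},s,\{w_i\})\in\Omega:=\textstyle\prod_iU_i\times\mathbb R_+\times\mathbb R_+^{qN},$$

and set

$$\Phi(z,\omega):=\Big(h(a,x_N)+\sum_il_i(x_i,u_i)-\bar J+s,\ \ x_0-a,\ \ \{x_{i+1}-f_i(x_i,u_i)\},\ \ \{g_i(x_i)+w_i\}\Big).$$

This map vanishes at the optimal process, completed by $\bar a=\bar x_0$, $\bar s=0$ and $\bar w_i=-g_i(\bar x_i)$. By optimality, $\Phi(C\times\Omega)$ contains no point $(-\delta,0,\dots,0)$ with $\delta>0$. Hypothesis H1 follows from D1.

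To check H2 for a finite set of controls, choose one $\alpha\le1$ which serves in D3 for all its projections onto the sets $U_i$. For fixed $z$, $\Phi$ is affine in the quantities $\tilde f_i(x_i,u_i)$, $s$ and $w_i$. A point on the left of (3.1) is therefore obtained by averaging these quantities. The averages of $s$ and $w_i$ are non-negative. By D3, the average of $\tilde f_i$ equals $\tilde f_i(x_i,u_i')+(\sigma_i,0)$ for some $u_i'\in U_i$ and $\sigma_i\ge0$. Absorbing $\sum_i\sigma_i$ into $s$ shows that the point lies in $\Phi(z,\Omega)$.

Theorem 3.1 now gives $\nu=(\lambda,p_0,\dots,p_N,r_0,\dots,r_{N-1})\ne0$. We have

$$\begin{aligned}\nu\cdot\Phi={}&\big[\lambda h(a,x_N)-p_0\cdot a+p_N\cdot x_N\big]+\sum_i\big[p_i\cdot x_i-H_i(x_i,u_i,\lambda,p_{i+1},r_i)\big]\\&+\lambda(s-\bar J)+\sum_ir_i\cdot w_i.\end{aligned}$$

The brackets depend on disjoint blocks of $z$. By (i)–(iii), the $(a,x_N)$ block of (3.2) gives (4.3), and the $x_i$ block gives (4.1).

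By (3.3), the reference control minimizes $\nu\cdot\Phi(\bar z,\cdot)$. Varying $u_i$ gives (4.2), varying $s$ gives $\lambda\ge0$, and varying $w_i$ gives (4.4). ∎

## 5. Sensitivity of the minimum cost

Although no value function enters our proof, the sensitivity formula [15, Theorem 3.2] can be recovered from Theorem 3.1. The link is the following observation.

**PROPOSITION 5.1.** *In the setting of Section 3, assume H1 and H2. If $-\nu$ is a proximal normal to $\Phi(C\times\Omega)$ at $0$, then (3.2) and (3.3) hold for this $\nu$ and some limiting normal $\zeta$.*

*Proof.* We may assume $\nu\ne0$ and, after scaling, that the open ball with centre $-2\nu$ and radius $2|\nu|$ misses $\Phi(C\times\Omega)$. Let $B$ be the closed ball with centre $-\nu$ and radius $|\nu|$. For $0<t\le1$ the open ball contains $B-t\nu$. Hence the map $\Phi(x,u)-b$, with control $(u,b)\in\Omega\times B$, omits the values $-t\nu$.

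Apply Theorem 3.1 to this map with reference control $(\bar u,0)$. The multiplier $\nu'\neq 0$ satisfies $\nu'\cdot b\le0$ on $B$, that is, $|\nu'||\nu|\le\nu'\cdot\nu$. So it is a positive multiple of $\nu$. ∎

Let $Y$ be the solution set of (3.4), let $\tilde G:=(F,G)$, and define

$$W(\eta):=\inf\{F(x):\ G(x,u)+\eta=0,\ x\in C,\ u\in\Omega\}.$$

(With the perturbation $G=\eta$ written in [15], the multipliers below must change sign, as $F(x)=G(x,u)=x$ shows.) Let $\mathcal N$ be the normal cone to $\operatorname{epi}W=\{(w,\eta):w\ge W(\eta)\}$ at $(W(0),0)$. Put

$$\partial W(0):=\{\xi:(-1,\xi)\in\mathcal N\},\qquad\partial^\infty W(0):=\{\xi:(0,\xi)\in\mathcal N\}.$$

We write $\partial_x\tilde G$ for Clarke's generalized Jacobian and $d_C$ for the distance to $C$. The hypotheses are Vinter's:

**S1:** $C$ and $\Omega$ are closed subsets of Euclidean spaces, and $\tilde G$ is continuous.

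**S2:** for some $\delta>0$ and every $\gamma$, the set $\{(x,u)\in C\times\Omega:|G(x,u)|<\delta,\ F(x)<\gamma\}$ is bounded.

**S3:** there is $k$ such that the following holds at each $(\bar x,\bar u)\in Y$. On some neighbourhood of $\bar x$, all the maps $\tilde G(\cdot,u)$, $u\in\Omega$, are $k$-Lipschitz and the sets $G(x,\Omega)$ are convex. Moreover $\partial_x\tilde G$ has closed graph at $(\bar x,\bar u)$.

Let $M^\lambda$ be the set of $\mu$ which, for some $(\bar x,\bar u)\in Y$, satisfy (3.5) and

$$0\in\partial_xL(\bar x,\bar u,\lambda,\mu)+k|(\lambda,\mu)|\,\partial d_C(\bar x).$$

Following Rockafellar, we call a cone **pointed** if no sum of its non-zero elements is zero. For a convex cone this means that it contains no line.

**THEOREM 5.2.** *Assume S1–S3 and $W(0)<\infty$. Put $D:=M^1\cap\partial W(0)$ and $D^0:=M^0\cap\partial^\infty W(0)$. Then $W$ is lower semicontinuous near $0$ and*

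$$\partial W(0)=\overline{\operatorname{conv}}\,(D+D^0).$$

*If $M^0$ is pointed, the closure is unnecessary and $\partial^\infty W(0)=\operatorname{conv}D^0$.*

Apart from Proposition 5.1, the argument follows [15] and [12]. It uses three standard facts, which are needed only here.

(a) $\partial(\nu\cdot g)=\nu^{\mathsf T}\partial g$ for locally Lipschitz $g$ [1, §2.6].

(b) Limiting normals to $C$ at $\bar x$ of length at most one belong to $\partial d_C(\bar x)$ [1, §2.5].

(c) The convex hull of a closed pointed cone in a Euclidean space is closed [13, Chapter 3].

*Proof.* By S1, S2 and compactness, on $|\eta|<\delta$ the function $W$ is lower semicontinuous and the infimum is attained whenever $W(\eta)<\infty$.

Let $\Gamma$ be the closed cone of limiting normals to $\operatorname{epi}W$ at $(W(0),0)$, and let $(-\lambda,\mu)\in\Gamma$. It is a limit of proximal normals $(-\lambda_j,\mu_j)$ at points

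$$(F(x_j)+s_j,\,-G(x_j,u_j))\to(W(0),0),\qquad(x_j,u_j,s_j)\in C\times\Omega\times\mathbb R_+.$$

By S1 and S2 we may assume $(x_j,u_j)\to(\bar x,\bar u)\in Y$. Put $\nu_j=(\lambda_j,\mu_j)$. Then $-\nu_j$ is a proximal normal at $0$ to the image of $C\times\Omega\times\mathbb R_+$ under

$$\tilde G(x,u)-\tilde G(x_j,u_j)+(s-s_j,0).$$

For large $j$, S3 lets us apply Proposition 5.1 at $(x_j,(u_j,s_j))$. Thus $\lambda_j\ge0$, $u_j$ minimizes $\mu_j\cdot G(x_j,\cdot)$, and by (a) some limiting normal $\zeta_j$ to $C$ at $x_j$ satisfies $-\zeta_j\in\nu_j^{\mathsf T}\partial_x\tilde G(x_j,u_j)$.

The Jacobians have norm at most $k$. Along a subsequence they converge, and $\zeta_j$ tends to a limiting normal at $\bar x$ of length at most $k|(\lambda,\mu)|$. By S3, (a) and (b), we obtain $\lambda\ge0$ and $\mu\in M^\lambda$.

Each element of $\Gamma$ therefore lies in $\{0\}\times D^0$ or is a positive multiple of an element of $\{-1\}\times D$. It follows that

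$$(-1,\xi)\in\operatorname{conv}\Gamma\Rightarrow\xi\in\operatorname{conv}(D+D^0),\qquad(0,\xi)\in\operatorname{conv}\Gamma\Rightarrow\xi\in\operatorname{conv}D^0.\tag{5.1}$$

Any $(-1,\xi)\in\mathcal N$ is a limit of points of $\operatorname{conv}\Gamma$, which can be rescaled to have first coordinate $-1$. Hence $\partial W(0)\subset\overline{\operatorname{conv}}(D+D^0)$.

If $M^0$ is pointed, so is $\Gamma$. Then $\mathcal N=\operatorname{conv}\Gamma$ by (c), and (5.1) applies directly. All the reverse inclusions hold because $\mathcal N$ is a closed convex cone. ∎

## 6. Proof of Theorem 3.1

Write $\varphi:=\Phi(\cdot,\bar u)$. Fix $\varepsilon\in(0,1]$ and a finite set $V$ with $\bar u\in V\subset\Omega$. Let $\kappa\ge1$ be a common Lipschitz constant near $\bar x$ for the maps $\Phi(\cdot,u)$, $u\in V$. Choose, in this order:

- a number $\alpha\in(0,\varepsilon/\kappa]$ as in H2;
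- a closed ball $X$ about $\bar x$, of radius $\rho\in(0,\alpha\varepsilon/\kappa]$, on which (3.1) and the Lipschitz bounds hold;
- a point $y\notin\Phi(C\times\Omega)$ with $|y|<\varepsilon\rho$.

Let $\mathcal P$ be the convex hull of the finitely many maps

$$\varphi_u:=(1-\alpha)\varphi+\alpha\Phi(\cdot,u),\qquad u\in V.$$

On $X$, each $\psi\in\mathcal P$ is $\kappa$-Lipschitz and satisfies $\psi(x)\in\Phi(x,\Omega)$. Also $\psi-\varphi$ is $2\varepsilon$-Lipschitz there, since $\alpha\kappa\le\varepsilon$.

**The auxiliary problem.** Let $(x,c,\psi)$ minimize

$$\big|\big(\psi(x)-y,\ x-c\big)\big|+\varepsilon|x-\bar x|\qquad\text{over }X\times C\times\mathcal P.$$

A minimizer exists because $X$ and the simplex of weights describing $\mathcal P$ are compact, $C$ is closed, and the function is continuous and tends to infinity with $|c|$. The value at $(\bar x,\bar x,\varphi)$ is $|y|<\varepsilon\rho$. Hence $|x-\bar x|$ and $|x-c|$ are both less than $\rho\le\varepsilon$. In particular $x$ is interior to $X$.

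The residual $R:=(\psi(x)-y,\ x-c)$ is not zero, since otherwise $y=\psi(c)\in\Phi(C\times\Omega)$. Put

$$(\nu,\zeta):=R/|R|.$$

**Varying $c$.** The point $c$ is a nearest point of $C$ to $x$, so

$$\zeta\text{ is a proximal normal to }C\text{ at }c.\tag{6.1}$$

**Varying $\psi$.** The point $\psi(x)$ is nearest to $y$ in $\operatorname{conv}\{\varphi_u(x):u\in V\}$, and $\nu$ is a non-negative multiple of $\psi(x)-y$. Therefore $\nu\cdot\varphi_u(x)\ge\nu\cdot\psi(x)\ge\nu\cdot y$. Since $\varphi_u(\bar x)=\alpha\Phi(\bar x,u)$, we get $\alpha\,\nu\cdot\Phi(\bar x,u)\ge-|y|-\kappa\rho\ge-2\alpha\varepsilon$. Thus

$$\nu\cdot\Phi(\bar x,u)\ge-2\varepsilon\quad\text{for all }u\in V.\tag{6.2}$$

**Varying $x$.** Replace $x$ by $x+tv$, with $v\in\mathbb R^d$ and $t>0$ small. The residual changes by $O(t)$, and the norm is differentiable at $R$ with gradient $(\nu,\zeta)$. Minimality gives

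$$0\le\nu\cdot[\psi(x+tv)-\psi(x)]+t\,\zeta\cdot v+\varepsilon t|v|+o(t).$$

Since $\psi-\varphi$ is $2\varepsilon$-Lipschitz, it follows that for each $v$

$$\nu\cdot\frac{\varphi(x+tv)-\varphi(x)}{t}\ge-\zeta\cdot v-4\varepsilon|v|\quad\text{for all sufficiently small }t>0.\tag{6.3}$$

**The limit.** Choose $u_1=\bar u,u_2,\dots$ in $\Omega$ so that the points $\Phi(\bar x,u_j)$ are dense in $\Phi(\bar x,\Omega)\subset\mathbb R^e$. Carry out the construction with $\varepsilon=1/j$ and $V=\{u_1,\dots,u_j\}$, obtaining $x_j,c_j,\nu_j,\zeta_j$. Then $x_j,c_j\to\bar x$, and along a subsequence $(\nu_j,\zeta_j)$ tends to a unit vector, again denoted $(\nu,\zeta)$.

By (6.1), $\zeta$ is a limiting normal to $C$ at $\bar x$. By (6.2) and density, (3.3) holds.

Given $v$, choose $t_j\in(0,1/j)$ satisfying (6.3) at stage $j$. The quotients $[\varphi(x_j+t_jv)-\varphi(x_j)]/t_j$ are bounded, because the fixed map $\varphi$ is Lipschitz near $\bar x$. Replacing $\nu_j$ by $\nu$ in (6.3) therefore makes an error tending to zero, and so

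$$(\nu\cdot\varphi)^\circ(\bar x;v)\ge-\zeta\cdot v\quad\text{for all }v.$$

This is (3.2). Finally, if $\nu=0$, the choice $v=-\zeta$ gives $\zeta=0$, which is impossible since $(\nu,\zeta)$ is a unit vector. ∎
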